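\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kd}{\mathfrak{K}}
\newcommand{\ua}{\uparrow}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Short proofs for order-statistic scale estimators]{Short Proofs of the Error Bounds for Weighted Order-Statistic Scale Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gonz\'alez C\'azares and Jaramillo Gil bounded the error of two estimators of the scale of additive noise, obtained by fitting the sorted data to a reference profile in weighted $L^1$ or $L^2$. We derive both bounds, with the same constants, from the first absolute moment of a single random variable. We also give short proofs of the probabilistic theorems that accompany these bounds, under weaker hypotheses. In particular, the expected Kolmogorov distance between the empirical law of $n$ jointly Gaussian standard variables and their common marginal is at most $21\sqrt{D_n}/n$, where $D_n$ is the sum of the absolute covariances. This requires neither stationarity nor decay of correlations.
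\end{abstract}

\maketitle

\section{Introduction}

Separating a signal from noise usually requires knowing how large the noise is. Suppose that we observe
\begin{equation}\label{eq:model}
X_k=Y_k+\sigma Z_k,\qquad 1\le k\le n,
\end{equation}
where $\bm Y$ is a signal, the coordinates of $\bm Z$ share a known distribution function $\Psi$, and $\sigma>0$ is unknown. Gonz\'alez C\'azares and Jaramillo Gil~\cite{GJ} estimate $\sigma$ by fitting a multiple of a proxy vector to the sorted data. Their main theorem~\cite[Thm~2.1]{GJ} bounds the error by a signal term plus the discrepancy between the sorted noise and the proxy.

\subsection*{Existing proofs}
The proof of the main theorem in~\cite{GJ}, which is the only one we know, has two branches. The $L^1$ fit is handled by comparing values of the loss, and the $L^2$ fit by manipulating the least-squares formula. Each branch then invokes a rearrangement inequality from~\cite{BL}.

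Most of the technical work in~\cite{GJ} goes into three further theorems, which supply rates. Two of them~\cite[Thms~4.4 and~4.6]{GJ} give the limit law of the discrepancy for independent noise, using weighted Brownian bridge approximations~\cite{CCHM} and the law of the iterated logarithm. The third~\cite[Thm~4.14]{GJ} bounds the empirical process of a stationary Gaussian sequence whose correlations vanish at infinity. Its proof uses a Hermite expansion, Taqqu's moment estimates~\cite{Taqqu}, a fourth-moment computation over five patterns of indices, and tightness in Skorokhod space.

\subsection*{Related work on empirical processes}
Integrals of weighted quantile processes are a classical subject~\cite{Mason,CH}. For quadratic functionals, del Barrio, Gin\'e and Utzet~\cite{BGU} obtained limit laws by elementary means from sums of exponential variables, and we use the same representation.

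For an arbitrary Gaussian vector, second-moment chaining bounds the expected Kolmogorov distance by $16(D_n/n^2)^{1/3}$, as shown by Hou~\cite[Thm~3]{Hou}. Huo and Shimizu~\cite[Lem.~5.2]{HS} reached $\sqrt{D_n}/n$ up to the power $3/2$ of a logarithm. We use exponential moments instead, obtained from the Gaussian H\"older inequality of~\cite{KLS,CDP}. Han and Zhang~\cite{HZ} have already used that inequality to derive Bernstein and maximal inequalities for a likelihood process, in terms of the spectral radius of the correlation matrix.

\subsection*{Main contribution}
We reprove the main theorem at full strength. The errors of the two estimators are a median and the mean of a random variable given by one formula, so one first-moment estimate replaces both branches. We also prove the rearrangement inequality, in a few lines. The original argument was already short, so the saving here is mainly conceptual. The new argument also gives the same bound for every $L^r$ fit with $1<r<2$, a range left aside in~\cite[Rem.~2.2]{GJ}.

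The saving in length is much larger for the other three theorems. The two limit laws follow together from Donsker's theorem and a first-moment bound near the endpoints. The Gaussian theorem follows from one dyadic chain, in which each observation is followed to a depth determined by its own correlations. No result of~\cite{GJ} is used in any proof.

\subsection*{Organization of the paper}
Section~\ref{sec:main} defines the estimators and proves the main theorem. Section~\ref{sec:disc} states the results for independent and for correlated noise. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} contains the probabilistic proofs.

\section{Weighted order-statistic estimators}\label{sec:main}

We write $\bm x^\ua$ for the non-decreasing rearrangement of $\bm x\in\R^n$. Functions act on vectors coordinatewise, $\odot$ is the coordinatewise product, and $0^0=1$.

\subsection{Loss function and estimators}
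Given a proxy $\bm\psi\in\R^n$, weights $\bm w\in[0,\infty)^n$ and $r\ge1$, let $\Sigma_r$ be any minimizer over $s\in\R$ of
\[
\ell^r_{\bm w}(s)=\sum_{k=1}^n w_k|X_k^\ua-s\psi_k|^r .
\]
Each rank $k$ with $\psi_k\ne0$ proposes its own value $X_k^\ua/\psi_k$ for the scale, and the loss gives this proposal the weight $w_k|\psi_k|^r$. For $r=1$, this description is used in~\cite[\S2.5]{GJ} to study breakdown points. Here it yields the error bound itself.

\subsection{Non-asymptotic error bound}

\begin{thm}[{\cite[Thm~2.1]{GJ}}]\label{thm:main}
Let $p,q\in[1,\infty]$ be conjugate exponents, let $r\in\{1,2\}$, and assume that $\bm w\odot\bm\psi\ne\bm0$. Then, for all $\bm Y,\bm Z\in\R^n$ and $\sigma>0$ in~\eqref{eq:model},
\begin{equation}\label{eq:main}
|\Sigma_r-\sigma|
\le 2^{2-r}\frac{\|\bm w\odot|\bm\psi|^{r-1}\|_q}{\langle\bm w,|\bm\psi|^r\rangle}\|\bm Y\|_p
+2^{2-r}\sigma\bigg(\frac{\langle\bm w,|\bm Z^\ua-\bm\psi|^r\rangle}{\langle\bm w,|\bm\psi|^r\rangle}\bigg)^{1/r}.
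\end{equation}
\end{thm}

We need the classical fact that sorting does not increase distances. The argument below is the diagonal case of the perturbative proof of Lidskii's theorem~\cite[\S II.6]{Kato}.

\begin{lemma}\label{lem:sort}
For $\bm x,\bm y\in\R^n$, we have $\|(\bm x+\bm y)^\ua-\bm x^\ua\|_p\le\|\bm y\|_p$.
\end{lemma}

\begin{proof}
Distinct lines $t\mapsto x_k+ty_k$ meet at most once. Hence $[0,1]$ splits into finitely many closed intervals, on each of which a fixed permutation sorts $\bm x+t\bm y$. Across such an interval of length $h$, the vector $(\bm x+t\bm y)^\ua$ changes by $h$ times a permutation of $\bm y$. These increments have norms adding up to $\|\bm y\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $N=\langle\bm w,|\bm\psi|^r\rangle>0$ and $\bm a=\bm w\odot|\bm\psi|^{r-1}$. With the data held fixed, let
\[
T=X_k^\ua/\psi_k-\sigma\quad\text{with probability}\quad w_k|\psi_k|^r/N .
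\]
Up to an additive constant, $\ell^r_{\bm w}(\sigma+c)=N\,\E|T-c|^r$. So $c=\Sigma_r-\sigma$ is a median of $T$ when $r=1$ and its mean when $r=2$. A median satisfies $\Pb[|T|\ge|c|]\ge1/2$, so in either case
\begin{equation}\label{eq:centre}
|\Sigma_r-\sigma|\le2^{2-r}\,\E|T|.
\end{equation}
By H\"older's inequality and Lemma~\ref{lem:sort} with $\bm x=\sigma\bm Z$ and $\bm y=\bm Y$,
\begin{align*}
N\,\E|T|
&\le\langle\bm a,|\bm X^\ua-\sigma\bm Z^\ua|\rangle+\sigma\langle\bm a,|\bm Z^\ua-\bm\psi|\rangle\\
&\le\|\bm a\|_q\|\bm Y\|_p+\sigma N^{1-1/r}\langle\bm w,|\bm Z^\ua-\bm\psi|^r\rangle^{1/r}.\qedhere
\end{align*}
\end{proof}

\begin{rem}\label{rem:r}
The bound~\eqref{eq:main} also holds for $1<r<2$. Only~\eqref{eq:centre} needs a new argument. Let $c\ne0$ minimize $\E|T-c|^r$. Dividing $T$ by $c$, we may assume that $c=1$, and then $\E[h(T-1)]=0$ for $h(x)=\operatorname{sgn}(x)|x|^{r-1}$. For every real $t$,
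\[
1+h(t-1)\le2^{2-r}|t|.
\]
Indeed, the left side is at most $0$ for $t\le0$, at most $t$ for $0\le t\le1$, and, by concavity, at most $2(t/2)^{r-1}\le2^{2-r}t$ for $t\ge1$. Taking expectations at $t=T$ gives $1\le2^{2-r}\E|T|$.
\end{rem}

\section{Empirical-to-proxy discrepancy}\label{sec:disc}

We turn to the quantity $\langle\bm w,|\bm Z^\ua-\bm\psi|^r\rangle$ in~\eqref{eq:main}. Let $Q=\Psi^{-1}$ be the quantile function and let $v_k=k/(n+1)$. The \emph{deterministic proxy} is $\psi_k=Q(v_k)$. The \emph{random proxy} is a sorted i.i.d.\ sample of size $n$ from $\Psi$, independent of $\bm Z$. The weights are $\bm w=\omega(\bm\psi)$, where $\omega:\R\to[0,\infty)$ is bounded and continuous.

We assume that $Q$ is continuously differentiable on $(0,1)$, with derivative $\eta>0$. This is the form in which~\cite{GJ} uses the hypothesis that $\Psi$ has a continuous density, positive in the interior of its support.

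\subsection{Independent noise}
A function $f$ on $(0,1)$ \emph{varies regularly at the endpoints} if $f(u)$ and $f(1-u)$ both vary regularly as $u\downarrow0$.

\begin{thm}\label{thm:iid}
Let $r\ge1$ and let $\bm Z$ be i.i.d.\ with law $\Psi$. Assume one of the following.
\begin{itemize}
\item[(i)] The function $\omega\circ Q$ vanishes outside a compact subset of $(0,1)$.
\item[(ii)] There are a function $\varpi\ge\omega\circ Q$ and an integrable function $g$ on $(0,1)$ with
\[
\varpi(u)\,\eta(u)^r\,[u(1-u)]^{r/2}\le g(u).
\]
Both $\eta$ and $g$ vary regularly at the endpoints and, for the random proxy, so does $\varpi$.
\end{itemize}
Set $m=1$ for the deterministic proxy and $m=2$ for the random one. Then, with $\beta$ a standard Brownian bridge,
\begin{equation}\label{eq:limit}
n^{r/2-1}\langle\bm w,|\bm Z^\ua-\bm\psi|^r\rangle
\overset{\dd}{\to}m^{r/2}\int_0^1\omega(Q(u))\,\eta(u)^r|\beta_u|^r\,\dd u .
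\end{equation}
\end{thm}

\begin{rem}
Theorem~\ref{thm:iid} contains~\cite[Thms~4.4 and~4.6]{GJ}. There, the left side of the inequality in~(ii) carries an extra factor $\kappa(u)^r$, where $\kappa\ge1$ diverges at the endpoints. For the deterministic proxy one takes $\varpi=\omega\circ Q$.
\end{rem}

\subsection{Dependent noise}
Let $\bm W$ be a centered Gaussian vector in $\R^n$ with unit variances and covariances $\rho_{ij}$. Set
\[
\lambda_i=\sum_{j=1}^n|\rho_{ij}|\ge1,\qquad D_n=\sum_{i=1}^n\lambda_i .
\]
We write $\iota[\bm W]$ for its empirical distribution function, $\Phi$ for the standard normal distribution function, and $\Kd(F,G)=\sup_x|F(x)-G(x)|$.

\begin{thm}\label{thm:Kol}
Every such vector satisfies $\E[\Kd(\iota[\bm W],\Phi)]\le21\sqrt{D_n}/n$.
\end{thm}

\begin{rem}
By Markov's inequality, Theorem~\ref{thm:Kol} implies~\cite[Thm~4.14]{GJ}, without its assumptions of stationarity and vanishing correlations. The order is attained when $\bm W$ consists of $n/b$ independent variables, each repeated $b$ times. In that case $D_n=nb$, and $|\iota[\bm W](0)-1/2|$ is of order $\sqrt{b/n}$.
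\end{rem}

The dependence enters the proof only through the next lemma. For stationary processes with a common exponent, it is due to Klein, Landau and Shucker~\cite{KLS}. The form below is a case of a theorem of Chen, Dafnis and Paouris~\cite[Thm~1]{CDP}. We prove it in the appendix by the martingale method that Neveu~\cite{Neveu} used for hypercontractivity.

\begin{lemma}[Gaussian H\"older inequality]\label{lem:Holder}
For bounded Borel functions $f_1,\dots,f_n$,
\[
\E\exp\sum_{i=1}^nf_i(W_i)\le\prod_{i=1}^n\big(\E\,e^{\lambda_if_i(W_i)}\big)^{1/\lambda_i}.
\]
\end{lemma}

In~\cite{GJ}, the Kolmogorov bound serves to analyze the median absolute deviation. It also applies directly to $\Sigma_r$ when the weights trim the tails. For such weights and smooth $Q$, it replaces the term $(\sqrt{D_n}/n)^{1/r}$ of~\cite[Cor.~2.8]{GJ} by $\sqrt{D_n}/n$.

\begin{cor}
Let $\bm Z=Q(\Phi(\bm W))$ with $D_n=\mathrm o(n^2)$, and let $1\le r\le2$. Assume condition~{\normalfont(i)} of Theorem~\ref{thm:iid} and that $\int_0^1\omega(Q)|Q|^r\,\dd u>0$. Then, for either proxy,
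\[
|\Sigma_r-\sigma|=\mathrm O_{\Pb}\big(n^{-1/p}\|\bm Y\|_p+\sqrt{D_n}/n\big).
\]
\end{cor}

\begin{proof}
Write $\bm Z^\ua=Q(\bm V)$ with $\bm V=\Phi(\bm W)^\ua$, and $\bm\psi=Q(\bm U)$ with $\bm U$ equal to $\bm v$ or to a sorted uniform sample. Since $(k-1)/n\le v_k\le k/n$, we have $|V_k-v_k|\le\Kd(\iota[\bm W],\Phi)$. Apply Theorem~\ref{thm:Kol} to $\bm W$ and to an i.i.d.\ vector. As $D_n\ge n$, we get
\[
\max_k\big(|V_k-v_k|+|U_k-v_k|\big)=\mathrm O_{\Pb}(\sqrt{D_n}/n)=\mathrm o_{\Pb}(1).
\]
The function $Q$ is Lipschitz near the support of $\omega\circ Q$, so $|Z_k^\ua-\psi_k|=\mathrm O_{\Pb}(\sqrt{D_n}/n)$ uniformly over the ranks with $w_k\ne0$. Moreover, $w_k|\psi_k|^{r-1}$ is bounded, and $n^{-1}\langle\bm w,|\bm\psi|^r\rangle$ tends in probability to $\int_0^1\omega(Q)|Q|^r\,\dd u$. Substitute these estimates in~\eqref{eq:main}.
\end{proof}

\section{Conclusion}\label{sec:concl}

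The error of a weighted order-statistic fit is a center of the errors made by the individual ranks. Its size is therefore governed by their first absolute moment, whichever exponent $r\in[1,2]$ defines the loss. The accompanying rates need only Donsker's theorem for independent noise, and one exponential inequality for Gaussian dependence.

\appendix

\section{Proofs of the probabilistic results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:Holder}]
Let $\bm B$ be a Brownian motion in $\R^n$ with $\dd\langle B_i,B_j\rangle=\rho_{ij}\,\dd t$, so that $\bm B(1)$ has the law of $\bm W$. For $0\le t\le1$, set
\[
M_i(t)=\E\big[e^{\lambda_if_i(B_i(1))}\,\big|\,B_i(s),\ s\le t\big],
\qquad L=\prod_{i=1}^nM_i^{1/\lambda_i}.
\]
Each $M_i$ lies between two positive constants. By the martingale representation theorem, $\dd M_i=\lambda_iM_i\alpha_i\,\dd B_i$ for a square-integrable adapted process $\alpha_i$. It\^o's formula gives
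\[
\frac{\dd L}{L}=\sum_i\alpha_i\,\dd B_i+\frac12\Big(\sum_{i,j}\rho_{ij}\alpha_i\alpha_j-\sum_i\lambda_i\alpha_i^2\Big)\dd t .
\]
The drift is non-positive, because $|\alpha_i\alpha_j|\le(\alpha_i^2+\alpha_j^2)/2$. Since $L$ is bounded, it is a supermartingale, and $\E[L(1)]\le L(0)$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Kol}]
Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma~\ref{lem:Holder} shows that
\begin{equation}\label{eq:Bernstein}
\E\exp\sum_if_i(W_i)\le\exp\sum_i\lambda_i\E[f_i(W_i)^2]
\quad\text{if }\E[f_i(W_i)]=0\text{ and }\lambda_i|f_i|\le1\text{ for all }i.
\end{equation}

Put $\Delta=\sqrt{D_n}$. For $u\in[0,1)$, let $e_i(u)=u-\1_{\{\Phi(W_i)\le u\}}$ and $u_j=2^{-j}\lfloor2^ju\rfloor$, so that $e_i(u_0)=0$. Let $J_i$ be the least integer $J\ge0$ with $2^{J+1}\lambda_i>\Delta$. The indicator is non-decreasing in $u$, so
\[
e_i(u)\le e_i(u_{J_i})+2^{-J_i}\le e_i(u_{J_i})+2\lambda_i/\Delta .
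\]
For $j\ge1$, the condition $j\le J_i$ is equivalent to $2^j\lambda_i\le\Delta$. Telescoping $e_i(u_{J_i})$ and summing over $i$, with $\sum_i\lambda_i=\Delta^2$, we obtain
\begin{equation}\label{eq:chain}
\sum_ie_i(u)\le2\Delta+\sum_{j\ge1}R_j(u),
\qquad
R_j(u)=\sum_{i:\,2^j\lambda_i\le\Delta}\big(e_i(u_j)-e_i(u_{j-1})\big).
\end{equation}

Each summand of $R_j(u)$ is centered, is bounded by $1$ in absolute value, and has variance at most $u_j-u_{j-1}\le2^{-j}$. Take $t_j=2^{j/2}/\Delta$. Every index present in $R_j$ satisfies $\lambda_it_j\le1$, so~\eqref{eq:Bernstein} gives
\[
\E\,e^{t_jR_j(u)}\le\exp(t_j^2\,2^{-j}\Delta^2)=e .
\]
The variable $R_j(u)$ depends on $u$ only through $u_j$, which takes $2^j$ values. By Jensen's inequality,
\[
\E\max_uR_j(u)\le t_j^{-1}\log(2^je)=\Delta\,2^{-j/2}(1+j\log2).
\]
Inserting this in~\eqref{eq:chain} yields
\[
n\,\E\sup_x\big(\Phi(x)-\iota[\bm W](x)\big)
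\le\Delta\big(2+(1+\sqrt2)+(4+3\sqrt2)\log2\big)<10.5\,\Delta .
\]
The same bound for $-\bm W$ controls $\sup_x(\iota[\bm W](x)-\Phi(x))$. Both suprema are non-negative, so $\Kd(\iota[\bm W],\Phi)$ is at most their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Let $\Gamma_k$ be the partial sums of i.i.d.\ standard exponential variables. Recall that the vector with coordinates $V_k=\Gamma_k/\Gamma_{n+1}$, $1\le k\le n$, has the law of a sorted uniform sample and is independent of $\Gamma_{n+1}$. Its law is invariant under the reflection $V_k\mapsto1-V_{n+1-k}$, and
\begin{equation}\label{eq:Renyi}
\Gamma_{n+1}(V_k-v_k)=(\Gamma_k-k)-v_k(\Gamma_{n+1}-n-1).
\end{equation}
We may take $Z_k^\ua=Q(V_k)$ and $\psi_k=Q(U_k)$, where $\bm U$ is $\bm v$ or an independent copy of $\bm V$. By the mean value theorem, the left side of~\eqref{eq:limit} is
\[
S_n=\frac1n\sum_{k=1}^n\omega(Q(U_k))\,\eta(\theta_k)^r\,|b_n(v_k)|^r .
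\]
Here $\theta_k$ lies between $U_k$ and $V_k$, and $b_n$ is the polygonal function with $b_n(v_k)=\sqrt n(V_k-U_k)$ and $b_n(0)=b_n(1)=0$. Let $S$ be the right side of~\eqref{eq:limit}. For $0<\delta<1/2$, let $S_n^\delta$ and $S^\delta$ be the parts of the sum and of the integral coming from $[\delta,1-\delta]$.

\medskip\noindent\textbf{Step 1: the bulk.}
By~\eqref{eq:Renyi}, Donsker's theorem and the law of large numbers, $b_n$ converges in law to $\sqrt m\,\beta$ in $C[0,1]$, and $\max_k(|V_k-v_k|+|U_k-v_k|)\to0$ in probability. The functions $\omega\circ Q$ and $\eta$ are uniformly continuous on $[\delta/2,1-\delta/2]$, and $(b_n)$ is tight. Hence
\[
S_n^\delta=\int_\delta^{1-\delta}\omega(Q)\,\eta^r|b_n|^r\,\dd u+\mathrm o_{\Pb}(1)\overset{\dd}{\to}S^\delta .
\]
Under~(i), for small $\delta$ we have $S=S^\delta$ and $\Pb[S_n=S_n^\delta]\to1$, which finishes the proof in that case.

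\medskip\noindent\textbf{Step 2: the endpoints.}
Assume~(ii). Constants $C$ below do not depend on $n$, $k$ or $\delta$. The Marcinkiewicz--Zygmund inequality gives $\|\Gamma_k-k\|_{L^r}\le C\sqrt k$. Taking $L^r$ norms in~\eqref{eq:Renyi}, and using independence and $\|\Gamma_{n+1}\|_{L^r}\ge n+1$, we get $\|V_k-v_k\|_{L^r}\le C\sqrt{v_k/n}$. By reflection, the same holds with $1-v_k$ under the root, and so
\begin{equation}\label{eq:moment}
\E|b_n(v_k)|^r\le C[v_k(1-v_k)]^{r/2}.
\end{equation}

Fix $\varepsilon>0$. By the strong law, $\Gamma_k/k$ is almost surely bounded away from $0$ and $\infty$, and $V_k/v_k$ is a ratio of two such terms. Using reflection again, we find $c>1$ such that, for every $n$, the event
\[
A_n=\Big\{\frac{u}{v_k},\ \frac{1-u}{1-v_k}\in[1/c,c]\ \text{ for all }k\text{ and all }u\in\{U_k,V_k\}\Big\}
\]
has probability at least $1-\varepsilon$. On $A_n$, the same bounds hold for $u=\theta_k$.

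If $f$ varies regularly at $0$, the uniform convergence theorem~\cite[Thm~1.5.2]{BGT} shows that $f(u)/f(v)$ is bounded away from $0$ and $\infty$ when $v$ is small and $u/v$ stays in a compact subset of $(0,\infty)$. Hence, for small $\delta$ and $v_k\notin[\delta,1-\delta]$, on $A_n$ we have
\[
\eta(\theta_k)\le C\eta(v_k),\qquad\omega(Q(U_k))\le\varpi(U_k)\le C\varpi(v_k),
\]
where $C$ may now depend on $\varepsilon$. The last inequality is trivial for the deterministic proxy. Together with~\eqref{eq:moment}, this yields
\[
\E\big[(S_n-S_n^\delta)\1_{A_n}\big]
\le\frac Cn\sum_{v_k\notin[\delta,1-\delta]}g(v_k)
\le C\int_{(0,2\delta)\cup(1-2\delta,1)}g(u)\,\dd u .
\]
For the last step, note that $g(v_k)\le Cg(u)$ for $u\in[v_k,v_{k+1}]\subset[v_k,2v_k]$ when $v_k<\delta$, and symmetrically near $1$.

The last integral vanishes as $\delta\downarrow0$, and $\varepsilon$ is arbitrary. By Markov's inequality,
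\[
\lim_{\delta\downarrow0}\ \sup_n\Pb[S_n-S_n^\delta>x]=0\qquad\text{for every }x>0.
\]
Finally, $\E[S]\le C\int_0^1g\,\dd u<\infty$, so $S^\delta\uparrow S<\infty$ almost surely. These two facts and Step~1 give $S_n\overset{\dd}{\to}S$, by the usual approximation theorem~\cite[Thm~3.2]{Billingsley}.
\end{proof}

\end{document}
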